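# A Memory–Sample Lower Bound for Specialization in the ReLU Soft Committee Machine with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a learner with limited memory can reach the specialized phase of the soft committee machine. The teacher has $K$ ReLU units with random orthonormal weights in $N$ dimensions. The inputs are Gaussian, and the labels carry Gaussian noise of any fixed positive variance. The learner reads $P\ge K^2$ examples $T$ times in a fixed order, keeps $M\ge K^2$ bits between examples, and has unlimited computing power. We prove that its generalization error cannot fall a fixed amount below $(\pi-3)/8\pi$, the error of the best quadratic predictor, unless $T^2PM$ is at least of order $K^{4+1/15}/\ln^3K$. For widths $K\ge N^\gamma$ with $\gamma>30/31$, a learner with $N^{1+o(1)}K$ bits and $N^{o(1)}$ passes therefore fails to specialize at $P=\alpha NK$, for every fixed $\alpha$. A learner that stores the data succeeds once $\alpha$ is large. The proof uses no replica-symmetric ansatz and no complexity assumption.

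## I. Introduction

The statistical mechanics of learning describes a trained network by a Gibbs distribution, which depends on all examples at once. A training algorithm usually keeps only the weights and a few arrays of the same size while the examples pass by. We study whether this restriction alone can change the learning curve.

The soft committee machine (SCM) is a natural test case. Its hidden units specialize through a first-order transition for sigmoidal activations [2] and, in the annealed theory, through a continuous one for ReLU [3]. Afanah and Rosenow [1] computed the replica-symmetric quenched free energy of the ReLU machine with an orthonormal, noiseless teacher and $1\ll K\ll N$. They found a continuous transition at a finite value of $\alpha=P/NK$, and an error that vanishes as $\alpha\to\infty$. Closely related calculations appear in Ref. [4]. Reference [1] leaves open both training out of equilibrium and the regime $K\gtrsim N$.

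There is evidence that wide networks specialize much later in practice. Gaps between optimal learning and message passing are known when $N\to\infty$ is taken before $K\to\infty$ [5,6]. For $K\propto N$ and Gaussian teacher weights, Barbier et al. [7] observed that training often stalls after the linear and quadratic parts of the rule have been learned. Zhou, Barbier and Goldt [8] estimated, without a rigorous proof, that online gradient descent then needs about $K^4$ examples for ReLU. These results concern particular algorithms. Positive sums of ReLUs can be learned from polynomially many examples in polynomial time [9], so the question is which power of $K$ is needed.

Lower bounds for all learners with bounded memory are known for parities [10] and for high-accuracy linear regression [11]. The closest work is that of Dudeja and Hsu [12]. They bound the product of passes, samples and memory for tensor PCA and related problems with one planted direction, using a reduction to communication between parties who each hold one example. Two obstacles arise for the SCM. A memory as large as the network can hold many raw examples, so such parties could communicate all their data. Moreover, a little information may suffice to identify a few of the $K$ units, about which further information is then easy to collect.

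The purpose of the present work is to overcome these obstacles for a teacher with noisy labels. For $P,M\ge K^2$ and $T$ passes in a fixed order, we show that specialization requires
$$T^2PM\gtrsim K^{4+1/15}/\ln^3K .$$
For $K\propto N$, a training set and a memory of the size of the network give only $PM\asymp K^4$. Thus the data, the memory or the number of passes must be larger by a power of $K$. To our knowledge this is the first unconditional polynomial gap of this kind for the SCM.

We track the Fisher information of the memory, as Barnes, Han and Özgür [13] do for messages, and use integration by parts as in the van Trees inequality [14]. Our treatment of units that are nearly identified is modeled on the fixing of coordinates in lifting theorems [15]. The new ingredient is a collection of posterior replicas, all of which the same memory must serve. In Sec. II we define the model and state two lemmas, which are proved in the appendices. In Sec. III we derive the bound and discuss its sharpness.

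## II. Method

The teacher is a uniformly random $K\times N$ matrix $B$ with orthonormal rows $b_1,\dots,b_K$. The examples are
$$y^\mu=\tau_B(\xi^\mu)+\frac{\zeta^\mu}{\sqrt\beta},\qquad \tau_B(\xi)=\frac1{\sqrt K}\sum_{j=1}^Kg(b_j\cdot\xi), \tag{1}$$
with independent standard Gaussians $\xi^\mu\in\mathbb R^N$ and $\zeta^\mu\in\mathbb R$. The Gibbs weight of Ref. [1] at inverse temperature $\beta$ is proportional to the likelihood of this model.

We call $g$ *admissible* if it is Lipschitz, $g'$ has bounded variation, and $g(x)-g(-x)$ is linear. Then $g'=\text{const}+f$ with $f$ odd and bounded. ReLU, leaky ReLU, softplus, GELU and SiLU are admissible.

The generalization error of a predictor $\sigma$ is $\varepsilon_g=\frac12\langle(\sigma-\tau_B)^2\rangle_\xi$. Write $g=\sum_\ell\hat g_\ell h_\ell$ in orthonormal Hermite polynomials. The best predictor of degree two has error
$$\varepsilon_2=\frac12\sum_{\ell\ge3}\hat g_\ell^2 .$$
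For ReLU, $\varepsilon_2=\frac12\left(\frac12-\frac1{2\pi}-\frac14-\frac1{4\pi}\right)=\frac{\pi-3}{8\pi}$.

A *$(P,M,T)$-learner* has a state of $M$ bits and reads the examples $1,\dots,P$ in this order, $T$ times. Each new state is an arbitrary measurable function of the old state, the current example, the time and a read-only random seed. The final state and the seed determine $\sigma$. This includes finite-precision gradient descent with or without minibatches, momentum, Adam and discretized Langevin dynamics, as long as the order is fixed and all buffers count as memory. For $P,M\ge K^2$ we set
$$\delta=(1+\beta)\,\frac{T^2PM\,\ln^3K}{K^{61/15}} . \tag{2}$$

Constants $C$ depend only on $g$. In the proofs we assume that $K$ is large and $\delta\le1$, since otherwise the theorem below is trivial. A quantity is *negligible* if it is $O(K^{-q})$ for every $q$. Unmarked norms of matrices and tensors are Frobenius norms.

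**Reduction to $N=K$.** We tell the learner the span of the $b_j$ and the vector $\sum_jb_j$. The input components orthogonal to the span are independent of everything else and can be included in the seed. It suffices to prove the bound for each fixed seed. In suitable coordinates we then have $N=K$ and a deterministic learner, and $B$ is Haar distributed on the group
$$\{B\in O(K):B\mathbf 1=\mathbf 1\},\qquad\mathbf 1=(1,\dots,1)^\top .$$

**Replicas and retired units.** Put
$$t=K^{-1/15},\qquad k=\lceil t^{-3}\rceil,\qquad n=\lceil K^{9/5}\rceil .$$
Divide the examples into consecutive blocks of size $n$, padding the last one with examples that the learner ignores. Reading one block is a *round*. There are $r_*\le2TP/n$ rounds.

For the analysis we construct a history $H_r$ and a set $U_r$ of *active* units. Initially $H_0$ is empty and $U_0=[K]$. Fix a $C^1$ function $\vartheta$ that equals $0$ below $t$ and $\pi/2$ above $2t$, with $0\le\vartheta'\le2/t$. In round $r$, let $X$ be the current block and $U=U_{r-1}$.

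1. The learner processes $X$ and ends in a state $m_r$.
2. Put $B^1=B$. Draw replicas $B^2,\dots,B^k$ independently from the conditional law of $B$ given $(H_{r-1},X)$.
3. For all $a\ne a'$ and $j\in U$, independently raise a flag $(a,a',j)$ with probability $\sin^2\vartheta(\|B^{a'}b_j^a\|_3)$. Let $J^a$ be the set of $j$ for which some flag $(a,a',j)$ is raised.
4. *Retire* the units in $J=J_r=J^1$ and set $H_r=(H_{r-1},m_r,J_r)$. Let $U_r=U\setminus J$ if this set has at least $K/2$ elements, and $U_r=\emptyset$ otherwise.

Steps 2–4 do not affect the learner. The law of $(H_{r-1},X,B^a,J^a)$ is the same for every $a$, and
$$\|B^{a'}b^a_j\|_3\le2t\qquad\text{for } j\in U\setminus J^a,\ a'\ne a. \tag{3}$$

The *record* of a block consists of its examples, together with the replicas $B^2,\dots,B^k$ and the flags $(1,a',j)$ of the rounds in which it has been read. Given $(B,H_r)$, the records of different blocks are independent. This follows by induction: a round extends one record by variables whose law depends only on $(B,H_{r-1},X)$, and it appends to $H_{r-1}$ a function of that record and of $H_{r-1}$.

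**Scores.** Let $\mathfrak g_U$ be the space of antisymmetric matrices $A$ supported on $U\times U$ with $A\mathbf 1=0$. The orthogonal projection onto it is
$$\Pi_UG=\tfrac12\,p_U(G-G^\top)p_U ,$$
where $p_U$ projects onto the vectors supported on $U$ with zero sum. The gradient of a function of $B$ is the element of $\mathfrak g_{[K]}$ that represents its derivatives along the curves $e^{\epsilon A}B$.

The score of an observation $Y$ is $S[Y]=\nabla\ln p(Y|B)$. Our likelihoods are Lipschitz in $B$ with integrable constants. We may therefore differentiate under integrals, which gives $S[Y']=\mathbb E[S[Y]\mid B,Y']$ whenever $Y'$ is a function of $Y$.

The replicas are drawn from kernels that do not involve $B$, so only examples and flags contribute to the score of the records. The contribution of the current block, including the present round, is
$$\Gamma=\sqrt{\beta/K}\;\Pi_{[K]}G+\Gamma^{\rm fl},\qquad G=\sum_{\mu\in X}\zeta^\mu f(x^\mu)(x^\mu)^\top,\qquad x^\mu=B\xi^\mu . \tag{4}$$
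Here $f$ acts entrywise, and the constant part of $g'$ drops out because $\mathbf 1^\top A=0$. The flag scores are martingale differences, each with second moment at most $4\sup|\vartheta'|^2$. Hence
$$\mathbb E\|\Gamma^{\rm fl}\|^2\le16\,TkK/t^2. \tag{5}$$

Let $Y$ be the record of the current block and $S_r=S[H_r]$. By the conditional independence of the records,
$$S_{r-1}=S'+\mathbb E[\Gamma|B,H_{r-1}],\qquad S_r=S'+\mathbb E[\Gamma|B,H_r],\qquad S[H_{r-1},Y]=S'+\Gamma . \tag{6}$$
The common term $S'$ is the conditional mean, given $(B,H_{r-1})$, of the contributions of the other blocks.

The first lemma limits the information gained about active units. Without a memory constraint, the corresponding bound would be of order $nK^2$.

**Lemma 1.** *Except with negligible probability, $\|G\|_{\rm op}\le C\sqrt{nK}$. In every round,*
$$\mathbb E\big\|\Pi_{U\setminus J}\,\mathbb E[G|B,H_r]\big\|^2\le C\,nt^3\,TM\ln^3K .$$

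The second lemma shows that retiring a unit uses up information. Let $\Lambda=\Pi_U-\Pi_{U\setminus J}$. This is an orthogonal projection determined by $H_r$.

**Lemma 2.** *In every round,*
$$\frac{K^2t^2}{64}\,\mathbb E|J|\le\mathbb E\|\Lambda S_r\|^2+\mathbb E\|\Lambda\Gamma\|^2 .$$

## III. Results and Discussion

**Theorem.** *Let $g$ be admissible, $2\le K\le N$, $0<\beta<\infty$ and $P,M\ge K^2$. In the model (1), with $\delta$ as in Eq. (2), every $(P,M,T)$-learner satisfies*
$$\mathbb E\,\varepsilon_g\ge(1-C\delta)\,\varepsilon_2 . \tag{7}$$
*If the learner outputs unit vectors $w_1,\dots,w_K$, then*
$$\mathbb E\,\frac1K\sum_{j=1}^K\max_i\,(w_i\cdot b_j)^4\le C\sqrt\delta . \tag{8}$$
*Both bounds hold even if the learner is told the span and the sum of the teacher vectors.*

*Proof.* Let $F_r=\mathbb E\|\Pi_{U_r}S_r\|^2$, so that $F_0=0$. By Eq. (6), $S_r-S_{r-1}$ is $\mathbb E[\Gamma|B,H_r]$ minus its conditional mean given $(B,H_{r-1})$. Since $U$ is determined by $H_{r-1}$,
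$$F_r+\mathbb E\|\Lambda S_r\|^2\le\mathbb E\|\Pi_US_r\|^2\le F_{r-1}+\mathbb E\big\|\Pi_U\mathbb E[\Gamma|B,H_r]\big\|^2 .$$
We split $\Pi_U=\Pi_{U\setminus J}+\Lambda$ in the last term and apply Jensen's inequality and Lemma 2. This gives
$$F_r+\frac{K^2t^2}{64}\mathbb E|J|\le F_{r-1}+\mathbb E\big\|\Pi_{U\setminus J}\mathbb E[\Gamma|B,H_r]\big\|^2+2\,\mathbb E\|\Lambda\Gamma\|^2. \tag{9}$$

The projection $p_U-p_{U\setminus J}$ has rank at most $|J|$, so $\|\Lambda G\|^2\le2|J|\,\|G\|_{\rm op}^2$. Lemma 1 and Eq. (5) yield
$$\mathbb E\|\Lambda\Gamma\|^2\le C\beta n\,\mathbb E|J|+CTkK/t^2 .$$
The assumption $\delta\le1$ implies $\beta\le K^{1/15}/\ln^3K$, and thus $\beta n=o(K^2t^2)$. The term proportional to $\mathbb E|J|$ is therefore absorbed by the left side of Eq. (9). We also have $kK/t^2\le nt^3M/K$. Applying Lemma 1 to the remaining term, we find
$$F_r+\frac{K^2t^2}{128}\,\mathbb E|J_r|\le F_{r-1}+C(1+\beta)\,\frac{nt^3\,TM\ln^3K}{K}.$$
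Summation over the rounds gives $\sum_r\mathbb E|J_r|\le CK\delta$. By step 4, at most $2\sum_r|J_r|$ units are inactive at the end.

Now consider the last round. The pair $\mathcal Y=(H_{r_*-1},X)$ determines the output of the learner. Given $\mathcal Y$, the teacher $B$ and the replica $B'=B^2$ are independent with the same law. We use Eq. (3) for the units that remain active and $\|B'b_j\|_3\le1$ for the others:
$$\mathbb E\,\frac1K\sum_{j,l}|b_j\cdot b_l'|^3\le8t^3+C\delta\le C\delta. \tag{10}$$

Let $\tau_B^>$ be the part of $\tau_B$ of Hermite degree at least three. Its squared $L^2$ norm is $2\varepsilon_2$, and
$$\mathbb E\big\|\mathbb E[\tau_B^>|\mathcal Y]\big\|_{L^2}^2=\mathbb E\langle\tau_B^>\tau_{B'}^>\rangle_\xi=\sum_{\ell\ge3}\hat g_\ell^2\,\mathbb E\frac1K\sum_{j,l}(b_j\cdot b'_l)^\ell\le C\delta\,\varepsilon_2 .$$
The conditional mean is the best estimate of $\tau_B^>$ from $\mathcal Y$, which proves Eq. (7).

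For Eq. (8), let $i(j)$ be the first index attaining the maximum, and put
$$\mathsf T_i=\mathbb E\Big[\sum_{j:\,i(j)=i}b_j^{\otimes4}\,\Big|\,\mathcal Y\Big].$$
The conditional mean of $\sum_j\max_i(w_i\cdot b_j)^4$ is
$$\sum_i\langle \mathsf T_i,w_i^{\otimes4}\rangle\le\Big(K\sum_i\|\mathsf T_i\|^2\Big)^{1/2}.$$
Fourth powers are nonnegative, so $\sum_i\|\mathsf T_i\|^2\le\mathbb E[\sum_{j,l}(b_j\cdot b'_l)^4|\mathcal Y]$. Equation (10) completes the proof. ∎

### A. Training sets of size $\alpha NK$

Fix $\beta$, and let $N^\gamma\le K\le N$ with $\gamma>30/31$. Suppose that
$$P,\,M\le N^{1+\epsilon}K,\qquad T\le N^\epsilon,\qquad 0<4\epsilon<\tfrac{31}{15}\gamma-2 .$$
A learner can ignore surplus bits and examples, so we may assume $P,M\ge K^2$. Then $\delta\to0$. The error stays above $\varepsilon_2-o(1)$, and only a vanishing fraction of the teacher units have a finite overlap with any student unit.

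This covers every fixed $\alpha$ and every memory within a logarithmic factor of the number of weights. The range of widths includes $K\propto N$ and part of the regime $K/N\to0$ of Ref. [1]. For $K\propto N$, an online learner with $O(K^2\ln K)$ bits needs at least of order $K^{2+1/15}/\ln^4K$ examples to specialize. By Eq. (2), a polynomial gap persists if the noise variance tends to zero as a sufficiently small power of $1/K$.

### B. Learning behavior with small and large memory

In this subsection $\beta$ is fixed and constants may depend on it.

The value $\varepsilon_2$ in Eq. (7) cannot be increased. There are $O(N^2)$ orthonormal Hermite polynomials of degree one or two on $\mathbb R^N$. A learner can average each of them against $y-\sqrt K\hat g_0$, and each average has variance at most $C/P$. With $P=N^2\ln N$, one pass and $O(N^2\ln N)$ bits, this gives $\mathbb E\varepsilon_g=\varepsilon_2+o(1)$. For $K\propto N$ these resources have $\delta\to0$, so this simple rule is asymptotically optimal among all learners that use them.

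With enough memory, a finite $\alpha$ suffices for any prescribed error. The odd coefficients $\hat g_\ell$ vanish for $\ell\ge3$. For even $\ell$ and two teachers $B,B'$,
$$K-\sum_{i,j}(b_i\cdot b_j')^\ell\le\ell\sum_i(1-b_i\cdot b'_i).$$
It follows that
$$\|\tau_B-\tau_{B'}\|^2_{L^2}\le\sum_\ell\ell\hat g_\ell^2\,\|B-B'\|_{\rm op}^2\le C\|B-B'\|^2_{\rm op}.$$
For $\rho<1$, the teachers have a $\rho$-net in operator norm with at most $(3/\rho)^{NK}$ elements. The residuals $y-\tau_{B'}(\xi)$ are centered and uniformly sub-Gaussian. Let $\alpha\ge C\rho^{-4}\ln(3/\rho)$. By Bernstein's inequality and a union bound, all empirical squared errors on the net are within $\rho^2$ of their means, with probability $1-o(1)$. The minimizer over the net therefore has $\mathbb E\varepsilon_g\le C\rho^2+o(1)$.

This learner makes one pass and stores the data with $O(\ln N)$ bits per entry, which changes the empirical errors by $o(1)$. The failure in Sec. III A is thus caused by the memory constraint. For $N=K$ this learner has $T^2PM=O(K^5\ln K)$, so the best possible exponent in Eq. (2) lies between $61/15$ and $5$.

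## IV. Conclusion

We have shown that, for $K\ge N^\gamma$ with $\gamma>30/31$ and noisy labels, specialization at $P=\alpha NK$ cannot be achieved in few passes with a memory comparable to the network. Such learners do no better than the best quadratic predictor, although the data determine the teacher's rule to any prescribed accuracy when $\alpha$ is large. This limits how far the equilibrium picture of Ref. [1] can be carried over to training. It does not contradict the equilibrium calculation.

The proof needs label noise, because it uses Fisher information. It also needs the same order of examples in every pass, and it says nothing about very long training on a fixed data set. We do not expect the exponent $61/15$ to be optimal. Finding the optimal exponent, and treating sigmoidal activations or independent Gaussian teacher weights, remain open.

## Appendix A: Derivation of the information gained in one round

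We prove Lemma 1. Let $f_u$ be the convolution of $f$ with a centered Gaussian of variance $u$, and put $\eta=t^3$. Let $\tilde G$ be the matrix $G$ of Eq. (4) with $f$ replaced by $f_{\eta^2}$. Since $f$ is bounded and has bounded variation, $\int(f-f_{\eta^2})^2dx\le C\eta$. Only off-diagonal entries survive the projection, so
$$\mathbb E\|\Pi_{[K]}(G-\tilde G)\|^2\le CnK^2t^3. \tag{A1}$$

**Operator norm.** Let $\zeta$ be the noise vector of the block. Except with negligible probability,
$$\|\zeta\|_2\le2\sqrt n,\qquad\|\zeta\|_\infty\le\sqrt{n/K},\qquad\Big|\sum_\mu\zeta^\mu\Big|\le\sqrt{nK}.$$
Fix such a $\zeta$ and unit vectors $w,w'$. The variables $(w\cdot f(x^\mu))(w'\cdot x^\mu)$ are independent, identically distributed and uniformly subexponential, because $f$ is odd and bounded. Bernstein's inequality gives $|w^\top Gw'|\le C\sqrt{nK}$ except with probability $2e^{-5K}$. A union bound over two $\frac14$-nets, each of size at most $9^K$, gives
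$$\|G\|_{\rm op}\le L:=C\sqrt{nK}$$
except with negligible probability. The same argument applies to $\tilde G$.

Define
$$A=A(B,H_r)=\Pi_{U\setminus J}\,\mathbb E\big[\tilde G\,1\{\|\tilde G\|_{\rm op}\le L\}\,\big|\,B,H_r\big],\qquad\Phi=\mathbb E\|A\|^2 .$$
Then $\|A\|_{\rm op}\le L$, and $\Phi=\mathbb E\langle A,\tilde G\rangle$ up to a negligible error. By Eq. (A1) and $M\ge K^2$, it suffices to pr$\text{ove}$ that $\Phi\le Cnt^3TM\ln^3K$.

**Averaging over replicas.** Put $A^a=A\big(B^a,(H_{r-1},m_r,J^a)\big)$. Each residual $\sqrt\beta\,(y^\mu-\tau_{B^a}(\xi^\mu))$ is standard normal. Round it independently and without bias to an adjacent integer $z^a_\mu$. Let $Z=(\xi^\mu)_{\mu\in X}$ denote the inputs of the block. Since all replicas have the same joint law with $(H_{r-1},X)$,
$$\mathbb E\langle A,\tilde G\rangle=\mathbb E\Psi(Z),\qquad\Psi(Z)=\frac1k\sum_{\mu,a}z^a_\mu\,f_{\eta^2}(B^a\xi^\mu)^\top A^aB^a\xi^\mu . \tag{A2}$$
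The function $\Psi$ is determined by $\Theta=\big(H_{r-1},m_r,(B^a,J^a,z^a)_{a\le k}\big)$.

**Information about the inputs.** We claim that
$$\mathcal E:=I(Z;\Theta)\le CTM\ln K. \tag{A3}$$
First, the Gaussian entropy bound gives $I(X;B)\le\frac n2\ln(1+\beta\operatorname{Var}g)\le Cn\ln K$.

Consider an earlier round $q$ in which another block is read. Conditional independence gives $I(X;H_q|B,H_{q-1})=0$. By the chain rule, that round increases neither $I(X;H|B)$ nor $I(X;B|H)$.

A round in which $X$ is read appends at most $M+K$ bits, so it increases $I(X;H|B)$ by at most $M+K$. It increases $I(X;B|H)$ by at most $K$, because $m_q$ is a function of $(H_{q-1},X)$ and $J_q$ has $K$ bits. Therefore
$$I(X;H_{r-1})\le Cn\ln K+T(M+K),\qquad I(X;B|H_{r-1})\le Cn\ln K+TK .$$
The replicas are independent given $(H_{r-1},X)$, and each $z^a_\mu$ has bounded entropy. Hence
$$\mathcal E\le I(X;H_{r-1})+k\,I(X;B|H_{r-1})+M+kK+Ckn .$$
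Since $kn\le CK^2\le CM$, this proves Eq. (A3).

**Variance for fresh inputs.** Fix $\Theta$, and let $d^a_i$ be row $i$ of $A^aB^a$. It is orthogonal to $b_i^a$ and vanishes unless $i\in U\setminus J^a$. For real numbers $c_a$ and a fresh Gaussian $\xi$, put
$$\psi=\sum_{a,i}c_a\,f_{\eta^2}(b^a_i\cdot\xi)\,(d^a_i\cdot\xi).$$
We show that
$$\langle\psi^2\rangle_\xi\le C(1+kt^3)\sum_ac_a^2\|A^a\|^2. \tag{A4}$$

Expand $f_{\eta^2}$ in the $h_\ell$. Only odd $\ell$ occur, and the squared coefficients have a bounded sum. The term of order $\ell$ in $\psi$ has pure Hermite degree $\ell+1$, so we may treat each $\ell$ separately. The term $\ell=1$ vanishes because $A^a$ is antisymmetric.

For unit vectors $b,b'$ with $R=b\cdot b'$, and for $d\perp b$ and $d'\perp b'$, Wick's formula reads
$$\big\langle h_\ell(b\cdot\xi)(d\cdot\xi)\,h_\ell(b'\cdot\xi)(d'\cdot\xi)\big\rangle_\xi=R^\ell\,d\cdot d'+\ell R^{\ell-1}(d\cdot b')(d'\cdot b). \tag{A5}$$
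We sum this over the rows of replicas $a$ and $a'$. For $a=a'$ the result is $\|A^a\|^2$. For $a\neq a'$, Eq. (3) shows that the matrix with entries $|R|^\ell$, restricted to the contributing rows and columns, has row and column sums at most $(2t)^\ell$. By Schur's test, the first term in Eq. (A5) contributes at most $(2t)^\ell\|A^a\|\|A^{a'}\|$. By Cauchy–Schwarz, the second contributes at most $\ell(2t)^{\ell-1}\|A^a\|\|A^{a'}\|$. For $\ell\ge5$, both prefactors are at most $Ct^3$.

For $\ell=3$ the second term can be avoided. Symmetrizing a tensor does not increase its norm, so the second moment of this term is at most
$$4\Big\|\sum_{a,i}c_a\,(b^a_i)^{\otimes3}\otimes d^a_i\Big\|^2 .$$
Its expansion contains only the terms $R^3\,d\cdot d'$. This proves Eq. (A4).

We apply Eq. (A4) to each example with $c_a=z^a_\mu/k$. Since $\|z^a\|_2^2\le Cn$ except with negligible probability,
$$\mathbb E\operatorname{Var}_0\Psi\le Cnt^3(\Phi+1), \tag{A6}$$
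where $\operatorname{Var}_0$ is the variance for fresh Gaussian inputs.

**Passing to the actual inputs.** We use Föllmer's representation [16,17]. Let a law $Q$ on $\mathbb R^d$ have finite relative entropy $D$ with respect to the standard Gaussian. Let $(Z_s)_{s\le1}$ be a Brownian bridge from $0$ to an endpoint with law $Q$. Then
$$Z_s=W_s+\int_0^sv_{s'}\,ds',\qquad\mathbb E\int_0^1|v_s|^2ds=2D,$$
where $W$ is a Brownian motion and $v$ is adapted.

Apply this to the law of $Z$ given $\Theta$. Then $W$ is independent of $\Theta$, and the average of $D$ is $\mathcal E$. In particular $\mathbb E|Z_s-W_s|^2\le2\mathcal E$. Without conditioning on $\Theta$, the process $Z_s$ is itself a Brownian motion.

Let $\Psi_s$ be $\Psi$ convolved with a Gaussian of variance $1-s$. Because $A^a$ has zero diagonal, $\Psi_s$ is given by Eq. (A2) with $f_{\eta^2}$ replaced by $f_u$, where $u=\eta^2+1-s$. Since $\Psi_0(0)=0$, Itô's formula gives
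$$\mathbb E\Psi(Z)=\mathbb E\int_0^1\nabla\Psi_s(Z_s)\cdot v_s\,ds. \tag{A7}$$
By Itô's isometry, $\mathbb E\int_0^1|\nabla\Psi_s(W_s)|^2ds=\mathbb E\operatorname{Var}_0\Psi$. It remains to compare the gradients at $Z_s$ and $W_s$.

The gradient of $f_u(x)^\top Ax$ is $A^\top f_u(x)+f_u'(x)\odot Ax$, where $\odot$ is the entrywise product. We have $|f_u'|,|f_u''|\le C/u$. The gradients at $x+e$ and $x$ therefore differ by at most
$$Cu^{-1}\big(L+\|Ax\|_\infty\big)\,|e| .$$
At $x=B^aW_s^\mu$, the entries of $A^ax$ are, given $\Theta$, centered Gaussians with variance at most $L^2$. Except with negligible probability, all of them are at most $L\ln K$ in absolute value, and all $|z^a_\mu|\le\ln K$. Every factor has polynomially bounded moments, so the exceptional event contributes negligibly, uniformly in $s$. Since $\int_0^1u^{-2}ds\le\eta^{-2}$,
$$\mathbb E\int_0^1|\nabla\Psi_s(Z_s)-\nabla\Psi_s(W_s)|^2ds\le C\,\frac{L^2\ln^4K}{\eta^2}\,(\mathcal E+1).$$

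Now $L/\eta\le Cnt^3$ by the choice of $n$ and $t$. Applying Cauchy–Schwarz to Eq. (A7) and using Eq. (A6), we obtain
$$\Phi\le C\sqrt{\mathcal E\,nt^3(\Phi+1)}+C(\mathcal E+1)\,nt^3\ln^2K .$$
Hence $\Phi\le C(\mathcal E+1)nt^3\ln^2K$, and Eq. (A3) completes the proof. ∎

## Appendix B: The cost of retiring a unit

We prove Lemma 2. Put $\mathcal O=(H_{r-1},Y)$, which determines $U$, $J$ and the replicas $B^2,\dots,B^k$. If $J$ is nonempty, then $|U|\ge K/2$. For each $j\in J$, let $a(j)$ be the first index for which the flag $(1,a(j),j)$ was raised. For fixed $\mathcal O$ define
$$\nu_j(b)=\|B^{a(j)}b\|_3,\qquad V(B)=\sum_{j\in J}\nu_j(b_j).$$
Almost surely $\nu_j(b_j)\ge t$, since otherwise the flag has probability zero.

Each $\nu_j$ is convex, 1-Lipschitz, homogeneous of degree one, and $C^2$ away from the origin. Direct differentiation gives $\operatorname{tr}\nabla^2\nu_j\le2\sqrt K/\nu_j^2$ at unit vectors. Rotations generated by $\mathfrak g_{U\setminus J}$ do not move the rows in $J$. Consequently
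$$\Pi_U\nabla V=\Lambda\nabla V,\qquad\|\nabla V\|^2\le|J|. \tag{B1}$$

Let $\{E_q\}$ be an orthonormal basis of $\mathfrak g_U$, and let $\Delta_U$ be the sum of the second derivatives along the curves $e^{\epsilon E_q}B$. The range of $p_U$ has dimension $|U|-1$. Writing $e_j$ for the $j$-th coordinate vector, we therefore have
$$\sum_qE_q^2=-\frac{|U|-2}2\,p_U,\qquad\sum_q(E_qe_j)(E_qe_j)^\top\preceq\frac12\,I .$$
The vector $B^\top p_Ue_j$ differs from $b_j$ by the mean of the rows in $U$, which has length $|U|^{-1/2}$. Using $\nabla\nu_j(b)\cdot b=\nu_j(b)$ and convexity, we find almost surely, for $j\in J$ and large $K$,
$$-\Delta_U\,\nu_j(b_j)\ge\frac{|U|-2}2\Big(t-|U|^{-1/2}\Big)-\frac{\sqrt K}{t^2}\ge\frac{Kt}8 .$$

For fixed $\mathcal O$ we integrate by parts with respect to Haar measure, with density $p(\mathcal O|B)$, and then integrate over $\mathcal O$. Together with Eq. (B1), this gives
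$$\frac{Kt}8\,\mathbb E|J|\le-\mathbb E\,\Delta_UV=\mathbb E\langle\Pi_U\nabla V,S[\mathcal O]\rangle\le\big(\mathbb E|J|\big)^{1/2}\big(\mathbb E\|\Lambda S[\mathcal O]\|^2\big)^{1/2}.$$
Finally, Eq. (6) shows that $S[\mathcal O]=S_r+\Gamma-\mathbb E[\Gamma|B,H_r]$. Both $\Lambda$ and $S_r$ are determined by $(B,H_r)$, so the cross term vanishes and
$$\mathbb E\|\Lambda S[\mathcal O]\|^2\le\mathbb E\|\Lambda S_r\|^2+\mathbb E\|\Lambda\Gamma\|^2 .$$
Squaring the previous inequality proves the lemma. ∎
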